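# THE SHARP HÖLDER EXPONENT OF MONOTONE MINIMIZING FUNCTIONS ON A CUBE WHEN THE DENSITY MAY VANISH

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We study the continuity of the function $\Theta$ which minimizes

$$J[\theta]=\int_D(\alpha-\theta)^2\,w\,dx,\qquad D=[-1,1]^n,\tag{1.1}$$

among functions nondecreasing in each variable. Brunk, Ewing and Utz [1] proved that $\Theta$ exists, is essentially unique, and also minimizes a large family of other integrals. Their max-min formula for $\Theta$ holds at points of continuity near which $w$ is positive. This raises the question of how regular $\Theta$ must be.

Darst and Huotari [3] proved continuity in the corresponding $L^1$ problem, for continuous $\alpha$ and $w=1$. For (1.1) with $\alpha,w$ continuous and $w$ bounded away from zero, continuity was proved by Groeneboom and Jongbloed [5] when $n=1$ and by Schmid [6] for all $n$. The lower bound on $w$ excludes, for instance, every smooth density of compact support. We know of no earlier modulus of continuity in several variables without it.

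Suppose that $\alpha$ is Lipschitz and that $w\ge0$ has smoothness of order $\gamma$ on $\mathbb R^n$, where $1\le\gamma\le2$. For $n\ge2$ put

$$q=1+\frac1\gamma,\qquad \beta=\frac1{q^{\,n-1}-1/\gamma}.\tag{1.2}$$

In §3 we show that $\Theta$ has modulus of continuity $O(\varepsilon^\beta\log(1/\varepsilon))$ near each interior point where $w>0$. The logarithm is not needed if $\gamma<2$ or $n=2$. In §5 we show that for $n\ge3$ no modulus $o(\varepsilon^\beta)$ is valid in general. When $\gamma=2$, both $\alpha$ and $w$ in the example are infinitely differentiable, so smoothness beyond the second order does not improve the exponent. The first values of $\beta$ are these.

| density | $n=2$ | $n=3$ | $n=4$ | $n=5$ |
|---|---|---|---|---|
| Lipschitz | 1 | 1/3 | 1/7 | 1/15 |
| $C^2$ or $C^\infty$ | 1 | 4/7 | 8/23 | 16/73 |

The loss of regularity is caused at a distance. If $w$ has no zero on $D$, then $\Theta$ is locally Lipschitz in the interior. In our examples $w$ vanishes only at two boundary points, and outside small neighborhoods of them $w=1$ and $\alpha$ is linear and nondecreasing. Yet $\Theta$ has the worst possible exponent at the center of the cube.

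In statistical terms, $\Theta$ is the best monotone approximation to a response $\alpha$ under the design density $w$. By [1, Theorem 4.2] it also minimizes the binomial likelihood integral considered there, when $\alpha$ has its range in $(0,1)$. After an affine change of $\alpha$, our examples therefore apply to that problem too.

The comparison of a level set with a displaced copy of another, with which §3 begins, is a familiar device; see [2] for total variation denoising. The layer inequalities come from [1], and Lemma 2.3 is a form of Glaeser's inequality [4].

**2. Formulation and preliminary lemmas.** Points are ordered coordinatewise, $|x|$ is the maximum norm, $e_j$ is the $j$th unit vector, and $\mathbf 1=(1,\dots,1)$. A set is an *upper* (*lower*) *layer* if its indicator is nondecreasing (nonincreasing). The boundary of such a set has Lebesgue measure zero [1, Lemma 2.4], so monotone functions are measurable. The intersection of an upper and a lower layer contains, with any $x\le x'$, the whole box $[x,x']$.

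Let $H^1$ be the space of bounded Lipschitz functions on Euclidean space. For $1<\gamma\le2$, let $H^\gamma$ consist of the bounded functions whose gradient is bounded and Hölder of order $\gamma-1$. Throughout, $n\ge2$, $\alpha$ is Lipschitz on $D$, $w\in H^\gamma$ is nonnegative on $\mathbb R^n$, and $\mu$ is the measure $w\,dx$ on $D$. A *minimizing function* is any nondecreasing $\Theta$ on $D$ which minimizes (1.1).

LEMMA 2.1. *Let $\Theta$ be minimizing and $c$ real. If $\psi\ge0$ is bounded and nonincreasing, and $\varphi\ge0$ is bounded and nondecreasing, then*

$$\int_{\{\Theta\ge c\}}\psi\,(\alpha-c)\,d\mu\ge0,\qquad \int_{\{\Theta\le c\}}\varphi\,(\alpha-c)\,d\mu\le0 .$$

For indicators of layers this is [1, (4.6) and Lemma 4.2], since by [1, Theorems 4.2 and 5.1] every minimizing function agrees $\mu$-almost everywhere with the one constructed there. The general case follows by integrating over the level sets of $\psi$ and $\varphi$. In particular $|\Theta|\le\max|\alpha|$ almost everywhere for $\mu$.

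LEMMA 2.2. *If $U$ is an upper layer and $\int_{U\cap B}(\alpha-t)\,d\mu\ge-\eta$ for all lower layers $B$, then*

$$\mu(U\cap\{\Theta\le c\})\le\eta/(t-c)\qquad(c<t).$$

*If $L$ is a lower layer and $\int_{L\cap B}(\alpha-s)\,d\mu\le\eta$ for all upper layers $B$, then*

$$\mu(L\cap\{\Theta\ge c\})\le\eta/(c-s)\qquad(c>s).$$

*Proof.* Take $B=\{\Theta\le c\}$. Lemma 2.1 gives $\int_{U\cap B}(\alpha-c)\,d\mu\le0$, and the first assertion follows by subtraction. The second is symmetric.

LEMMA 2.3. *Put $E(h,x)=h^\gamma+h\,w(x)^{1-1/\gamma}$, with $0^0=1$. If $x,x'\in D$ and $|x-x'|\le h$, then*

$$|w(x')-w(x)|+|(\alpha w)(x')-(\alpha w)(x)|\le C\,E(h,x).$$

*Proof.* This is clear if $\gamma=1$. Otherwise $0\le w(x+v)\le w(x)+\nabla w(x)\cdot v+C|v|^\gamma$ for every $v$. Minimizing over $v$ gives $|\nabla w|\le Cw^{1-1/\gamma}$, and Taylor's formula then gives the estimate for $w$. The estimate for $\alpha w$ follows because $\alpha$ is Lipschitz and $w$ is bounded.

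**3. Regularity theorem.** Normalize so that $|\alpha|\le1$. Fix an interior point $x_0$ with $w(x_0)>0$, and let $Q_k=\{x:|x-x_0|\le kR\}$, where $R$ is so small that $Q_5$ is interior to $D$ and $w>0$ on $Q_5$. Positive constants $c,C$ depend only on $n,\gamma,\alpha,w,x_0,R$.

Let $\varepsilon$ be small and $\Lambda=\log(1/\varepsilon)$. The map $Tx=x+\varepsilon(1-x_n^2)e_n$ is an order automorphism of $D$. Given $-1\le s<t\le1$, put

$$\lambda=t-s,\qquad L=\{\Theta\le s\},\qquad U=\{\Theta\circ T\ge t\},\qquad A=L\cap U .$$

If $x\in A$ then $Tx\notin L$. Hence segments of $A$ parallel to $e_n$ have length at most $\varepsilon$.

Let $F(x)=(1-2\varepsilon x_n)\,((\alpha-t)w)(Tx)$. Lemma 2.1, applied to $(\psi1_L)\circ T^{-1}$ and to $\varphi1_U$, gives

$$\int_A\psi F\,dx\ge0,\qquad\int_A\varphi\,(\alpha-s)w\,dx\le0\tag{3.1}$$

for all $\psi,\varphi$ as in that lemma. By Lemma 2.3,

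$$|F(x')-(\alpha(x)-t)w(x)|\le C\,E(|x-x'|+\varepsilon,\,x).\tag{3.2}$$

We first find a long segment in $A$, and then sections of $A$ of successively higher dimension whose masses are bounded below.

LEMMA 3.1. *There are constants $C_0,c_0>0$ such that the following holds for small $\varepsilon$. If $\lambda\ge C_0\varepsilon$ and $\operatorname{vol}(A\cap Q_1)>\varepsilon^{n+2}$, then a subset of $A\cap Q_3$ of positive measure consists of points lying on segments of $A$ which are parallel to one of $e_1,\dots,e_{n-1}$ and longer than $r=c_0\lambda^{1/2}/\Lambda$.*

*Proof.* Suppose not. For small $\varepsilon$ we have $\varepsilon\le r\le R$. Let $A_0$ consist of the interior points of $A$ in $Q_3$ through which every segment of $A$ parallel to an axis has length at most $r$. Then $A_0$ has full measure in $A\cap Q_3$. Every point of $A$ comparable with a point $x\in A_0$ is within distance $r$ of $x$.

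For $x\in A_0$, use the indicators of $\{x'\le x\}$ and $\{x'\ge x\}$ in (3.1). Both sets meet $A$ in positive measure, so $\alpha(x)-t\ge-Cr$ and $\alpha(x)-s\le Cr$. Hence $|\alpha-t|$ and $|\alpha-s|$ are at most $Cr$ on $A_0$.

Put $\kappa=(n+3)\Lambda/(2R)$ and $\chi(x)=e^{-\kappa|x-x_0|}$, and take $c_0$ so small that $\kappa r\le1$. With $\sup\emptyset=0$, define

$$\psi(x)=\sup\{\chi(x'):x'\in A_0,\ x'\ge x\},\qquad \varphi(x)=\sup\{\chi(x'):x'\in A_0,\ x'\le x\}.$$

These functions are admissible in (3.1). They are at most $e^{\kappa r}\chi$ on $A$ and at least $\chi$ on $A_0$. Writing $I=\int_{A_0}\chi\,dx$, we obtain

$$c\lambda I\le\int_{A_0}\chi(\alpha-s)w-\int_{A_0}\chi(\alpha-t)w\le C(\varepsilon+\kappa r^2)I+Ce^{-3\kappa R}.$$

Since $I\ge e^{-\kappa R}\varepsilon^{n+2}$, the last term is at most $C\varepsilon I$. Thus $\lambda\le C\varepsilon+Cc_0^2\lambda$, which is false if $C_0$ is large and $c_0$ small.

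Call a point $p$ *regular* if, for each nonempty $S\subset\{1,\dots,n-1\}$, the flat $p+\mathbb R^S$ meets the boundary of $A$ in a null set of that flat. By Fubini's theorem almost every point is regular. Fix a regular $p\in A$ and put

$$A_S=A\cap(p+\mathbb R^S),\qquad m_S=\int_{A_S}w\,dy,$$

where $dy$ is Lebesgue measure on the flat. Let $S'=\{1,\dots,n-1\}\setminus S$. For $y\in A_S$, let $\ell(y)$ be the greatest of the lengths of $A\cap(y+\mathbb Re_j)$, $j\in S'$. Put $\ell=0$ if $S'$ is empty.

LEMMA 3.2. *For every $h>0$,*

$$\lambda m_S\le C\int_{A_S}E(\min(\ell(y),h)+\varepsilon,\,y)\,dy+C\int_{A_S\cap\{\ell\ge h\}}w\,dy .\tag{3.3}$$

*Proof.* Write points as $(y,z)$, the flat being $z=z_0$, and identify $y$ with $(y,z_0)$. Let

$$G_y=\{z\le z_0:(y,z)\in U\},\qquad M=\{y\in L:\ y-he_j\notin U\text{ for all }j\in S'\}.$$

The volume $V(y)$ of $G_y$ is nondecreasing in $y$, and $M$ is a lower layer of the flat. So for $\eta>0$ the function

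$$\psi(y,z)=1_M(y)\,1_{\{z\le z_0\}}\big/\max(V(y),\eta)$$

is nonincreasing on $D$.

Let $B=M\cap U$. On $M\setminus B$ we have $V=0$, while $V>0$ almost everywhere on $B$ because $p$ is regular. For $y\in B$, the set $\{y\}\times G_y$ lies in $A$, within distance $\min(\ell(y),h)+\varepsilon$ of $y$. Apply (3.1) and (3.2), and let $\eta\to0$. This gives

$$\int_B(\alpha-t)w\,dy\ge-C\int_BE(\min(\ell,h)+\varepsilon,\,y)\,dy .$$

Moreover $\ell\ge h$ on $A_S\setminus B$. Hence $-\int_{A_S}(\alpha-t)w\,dy$ is bounded by the right side of (3.3). The symmetric argument bounds $\int_{A_S}(\alpha-s)w\,dy$, and the sum of the two quantities is $\lambda m_S$.

LEMMA 3.3. *Either $\varepsilon\ge c\lambda m_S^{1/\gamma}$, or $m_{S\cup\{j\}}\ge c(\lambda m_S)^q$ for some $j\in S'$.*

*Proof.* Assume $m_S>0$. In (3.3) use $E(a+\varepsilon,y)\le2E(a,y)+2E(\varepsilon,y)$. By Hölder's inequality the second term contributes at most $C(\varepsilon^\gamma+\varepsilon m_S^{1-1/\gamma})$.

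By Lemma 2.3 there is $C_1$ such that $w(y)>C_1h^\gamma$ implies $w\ge w(y)/2$ within distance $h$ of $y$. At such $y$ the remaining integrands are at most $Ch^{-1}\min(\ell,h)\,w(y)$. The integral of $\min(\ell,h)\,w$ over these points is at most $2\sum_{j\in S'}m_{S\cup\{j\}}$. At the other points the remaining integrands are at most $Ch^\gamma$. Therefore

$$\lambda m_S\le C\Big(\varepsilon^\gamma+\varepsilon m_S^{1-1/\gamma}+h^\gamma+h^{-1}\sum_{j\in S'}m_{S\cup\{j\}}\Big).$$

Take $h^\gamma=\lambda m_S/(4C)$. One of the other three terms is then at least $\lambda m_S/(4C)$. Since $\lambda\le2$ and $\gamma\ge1$, this proves the lemma.

THEOREM 3.1. REGULARITY THEOREM. *Let $n\ge2$ and $1\le\gamma\le2$. Let $\alpha$ be Lipschitz on $D$, and let $w\in H^\gamma$ be nonnegative on $\mathbb R^n$. Each interior point $x_0$ of $D$ with $w(x_0)>0$ has a neighborhood in which every minimizing function satisfies*

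$$|\Theta(x)-\Theta(x')|\le C|x-x'|^\beta\log\frac1{|x-x'|},$$

*with $\beta$ given by (1.2). The logarithm may be omitted if $\gamma<2$ or $n=2$.*

*Proof.* We first show that

$$\operatorname{vol}(A\cap Q_1)>\varepsilon^{n+2}\quad\text{implies}\quad\lambda\le C\varepsilon^\beta\Lambda .\tag{3.4}$$

We may suppose that $\lambda/\varepsilon$ exceeds a large constant. Lemma 3.1 gives a regular point $p\in A\cap Q_3$ and a set $S=\{j\}$ such that the interval $A_S$ is longer than $r$.

If $A_S$ is not contained in $Q_4$, then $m_S\ge c$. If it is, (3.3) with $h=R$ gives $\int_{A_S}\min(\ell,R)\,dy\ge c\lambda r$. This is impossible when $n=2$, since then $\ell=0$. When $n\ge3$ it yields, because $w\ge c$ on $Q_5$, a set $S$ of two elements with

$$m_S\ge c\lambda^{3/2}/\Lambda\ge c\lambda^q/\Lambda .\tag{3.5}$$

Put $a_k=\gamma(q^k-q)$, so that $a_1=0$ and $a_{k+1}=q(1+a_k)$. In either case we have a set $S$, with $k=1$ or $2$ elements, for which

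$$m_S\ge c\,\lambda^{a_k}\Lambda^{-q^{k-2}}.$$

The second alternative of Lemma 3.3 reproduces this inequality with $k+1$ for $k$. Hence the first alternative occurs for some $k\le n-1$. Since $1+a_{n-1}/\gamma=1/\beta$ and $q^{k-2}/\gamma\le1/\beta$, we conclude that $\varepsilon\ge c(\lambda/\Lambda)^{1/\beta}$. This is (3.4).

The logarithm entered only through (3.5), so it is absent when $n=2$. When $\gamma<2$ we have $q>3/2$, and (3.4) shows that $\lambda^{3/2}/\Lambda\ge\lambda^q$ for small $\varepsilon$. Repeating the induction then removes the logarithm.

Let $\omega\ge2\varepsilon$ be twice the bound just obtained for $\lambda$. Apply (3.4) to all pairs $s,t$ of consecutive multiples of $\omega$ in $[-1,1]$. It follows that $\Theta(Tx)-\Theta(x)\le3\omega$ on $Q_1$, outside a set of measure at most $\varepsilon^{n+1}$. The same argument applies in every coordinate direction. So there is a constant $\sigma>0$ such that, for each $i$,

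$$\Theta(x+4\sigma\varepsilon e_i)-\Theta(x)\le3\omega$$

on $Q_1$, outside an exceptional set of measure at most $\varepsilon^{n+1}$.

Let $|x-x_0|\le R/2$. For small $\varepsilon$ we can choose $y\in x-[\sigma\varepsilon,2\sigma\varepsilon]^n$ so that, for each $i$, the point $y+4\sigma\varepsilon(e_1+\dots+e_{i-1})$ is not exceptional for direction $i$. Then $\Theta(y+4\sigma\varepsilon\mathbf 1)-\Theta(y)\le3n\omega$. By monotonicity this bounds the oscillation of $\Theta$ within distance $\sigma\varepsilon$ of $x$, and the theorem follows.

If $w>0$ on all of $D$, then (3.1) with $\psi=\varphi=1$ shows that $A$ is null whenever $\lambda>C\varepsilon$. The last two paragraphs then give the local Lipschitz estimate mentioned in §1.

COROLLARY 3.1. *Under the hypotheses of Theorem 3.1, at every interior point $x_0$ with $w(x_0)>0$,*

$$\Theta(x_0)=\sup_{U\ni x_0}\ \inf_{L\ni x_0}\ \frac1{\mu(U\cap L)}\int_{U\cap L}\alpha\,d\mu ,$$

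*where $U,L$ range over upper and lower layers with $\mu(U\cap L)>0$.*

Indeed, [1, Theorem 4.3] gives this formula at each point of continuity all of whose upper and lower neighborhoods have positive measure.

**4. Stacks of layers.** The examples will be supported on finitely many parallel slabs. We first treat the variable which indexes the slabs as discrete. Throughout this section $\lambda>0$ is sufficiently small, and constants do not depend on $\lambda$.

A *sheet* on $\mathbb R^m$ consists of two nonnegative functions $f,g$, an upper layer $U$ and a lower layer $L$. A *stack* is a finite sequence of sheets $(f_i,g_i,U_i,L_i)$, listed from lowest to highest, in which the $U_i$ increase and the $L_i$ decrease. Its *upper* and *lower sums* are

$$\sum_i\int_{U_i}\psi_i\,\big(f_i-(1+\lambda)g_i\big)\,dz,\qquad\sum_i\int_{L_i}\varphi_i\,(f_i-g_i)\,dz .$$

The test functions $\psi_i(z)$ are bounded, nonnegative, and nonincreasing in both $i$ and $z$. The $\varphi_i(z)$ are bounded, nonnegative, and nondecreasing in both. Every inequality for these sums is asserted for all such test functions.

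A stack depending on $\lambda$ is *tame* if its index set does not depend on $\lambda$ and its functions remain bounded in $H^\gamma$. When $\gamma=2$ we also require them to remain bounded in every $C^k$. Each function below is a linear combination, with bounded coefficients, of fixed $C_c^\infty$ functions and their products with functions $|z_j-a|^\gamma$, where $a$ is bounded. Tameness is therefore automatic.

We repeatedly use the following fact. If a function $G$ on the line has integral zero, is nonnegative to the left of some point and nonpositive to the right of it, then

$$\int\psi G\ge0\ge\int\varphi G\tag{4.1}$$

for nonincreasing $\psi$ and nondecreasing $\varphi$.

Given $0<16\rho\le r\le1$, fix an even $C^\infty$ function $\zeta$ with $0\le\zeta\le1$, equal to $1$ on $[-\rho,\rho]$ and to $0$ outside $[-2\rho,2\rho]$. Put $\vartheta=\int_0^\infty\zeta$. Let $\chi$ be a $C^\infty$ probability density supported in $[-\rho,\rho]$.

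Finally put $P_\ell(x)=|x+\ell|^\gamma$ and $N_\ell(x)=|x-\ell|^\gamma$ for $\ell>0$. Then $P_\ell\le N_\ell$ for $x\le0$, and

$$P_\ell-(1+\lambda)N_\ell\ \ge\ \begin{cases}\ell^{\gamma-1}x,&\lambda\ell\le x\le\ell,\\ \ell^\gamma-\lambda x^\gamma,&x\ge\ell.\end{cases}\tag{4.2}$$

The first line follows from $P_\ell\ge\ell^{\gamma-1}(\ell+x)$ and $N_\ell\le\ell^{\gamma-1}(\ell-x)$. The second follows from $P_\ell-N_\ell\ge(2\ell)^\gamma$.

LEMMA 4.1. *Let $\ell=\lambda^a$, with $a\ge0$ fixed. There is a tame stack on the line, supported in $[-2\rho,2\rho]$, with $U_i\subset[\lambda\ell,\infty)$, $L_i=(-\infty,0]$ and $f_i\le g_i$ on $L_i$, whose upper sum is at least*

$$\frac13\int_{\lambda\ell}^\infty\psi^*\,(\lambda\ell^\gamma+x^\gamma)\,\zeta\,dx .$$

*Here $\psi^*$ is the test function of the highest sheet.*

*Proof.* Take an integer $k\ge a$ and put $\ell_j=\min(1,\ell\lambda^{-j})$ for $0\le j\le k$. Give sheet $j$ the functions $P_{\ell_j}\zeta$, $N_{\ell_j}\zeta$ and the upper layer $[\lambda\ell_j,\infty)$. Place $j=k$ lowest and $j=0$ highest.

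Fix $x\in[\lambda\ell,1]$, and let $j$ be the least index with $x\le\ell_j$. Then $x\ge\lambda\ell_j$. By (4.2), sheet $j$ contributes at least $\psi_j\zeta\max(\lambda\ell^\gamma,x^\gamma)$ to the integrand at $x$. The lower sheets contribute nonnegative amounts, and each higher sheet contributes at least $-\lambda x^\gamma\psi_j\zeta$. The assertion follows when $k\lambda\le1/3$.

The next lemma exchanges a load on a very short interval for a comparable mass at a fixed distance. It does so through finitely many intermediate scales, which allows all the functions to be smooth when $\gamma=2$. For a fixed $p\ge1$ put

$$d=\lambda^p,\qquad v=d^{1/\gamma},\qquad\delta=\lambda v .\tag{4.3}$$

LEMMA 4.2. *There are a constant $K$ and a tame stack on the line, with sheets $0,\dots,k$, having the following properties. Every $L_j$ is $(-\infty,0]$. For $j<k$, $U_j=[-\ell_j,\infty)$ with $0<\ell_j\le\rho$, while $U_k=[-r,\infty)$. The function $f_k$ is a multiple of $\chi(x+r/2)$, and all the other functions are supported in $[-2\rho,2\rho]$. The upper sum is at least*

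$$-K\int_\delta^\infty\psi_0\,(d+x^\gamma)\zeta\,dx-K\lambda dv\,\psi_k(-r/4),$$

*and the lower sum is at most $-3d\int_{-\delta}^0\varphi_0\,dx$.*

*Proof.* By the intermediate value theorem there is $a\in(\frac12,1)$ such that

$$h(x)=(1-a)^\gamma-|x+a|^\gamma$$

has integral zero over $[-1,0]$. This function is positive exactly on $(-1,1-2a)$, and $h(0)<0$. Take an integer $k\ge2p/\gamma$, and put $\ell_j=v^{1-j/k}$ and $d_j=dv/\ell_j$ for $0\le j\le k$. The ratio $\ell_{j+1}/\ell_j=d_j/d_{j+1}$ tends to infinity as $\lambda\to0$, but is at most $\lambda^{-1/2}$. Define

$$f_j=d_j\big((1-a)^\gamma+3\lambda\big)\zeta,\qquad g_j=d_j\,|x/\ell_j+a|^\gamma\,\zeta\qquad(j<k),$$

$$f_k=dv\,(\vartheta-C'\lambda)\,\chi(x+r/2),\qquad g_k=dv\,\zeta ,$$

where $C'$ is chosen below. The stack is tame because $d_j\ell_j^{-\gamma}\le1$. Let $h_j(x)=d_jh(x/\ell_j)$ on $[-\ell_j,0]$, and $h_j=0$ elsewhere.

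*Upper sum.* For $j<k$, the function $f_j-(1+\lambda)g_j$ is at least $h_j+2\lambda d_j$ on $[-\ell_j,0]$ and at least $-2d_j$ on $[0,\delta]$. By (4.1) and the inequality $\delta\le\lambda\ell_j$, these two intervals together make a nonnegative contribution. For $x\ge\delta$ the function is at least $-4(d+x^\gamma)\zeta$, and this also holds for $j=k$. On sheet $k$ the range $x\le\delta$ contributes at least

$$dv\,\psi_k(-r/4)\,\big[\vartheta-C'\lambda-(1+\lambda)(\vartheta+\delta)\big]\ge-C\lambda dv\,\psi_k(-r/4).$$

*Lower sum.* Put $R_0=\frac12|h(0)|\,d\,1_{[-\delta,0]}$ and $R_{j+1}=C_j\lambda d_j1_{[-2\ell_j,0]}$. We choose the constants $C_j$ successively so that

$$\int_{x\le0}\varphi_j\,(f_j-g_j+R_j)\le\int\varphi_{j+1}R_{j+1}\qquad(j<k).\tag{4.4}$$

For $x\le0$ we have $f_j-g_j\le h_j+3\lambda d_j1_{[-2\ell_j,0]}$. The bounds on the ratio above, together with $\delta=\lambda\ell_0$, show that $R_j\le h_j^-$. Also $\int R_j=\eta\int h_j^+$ with $\eta=O(\lambda)$. In the decomposition

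$$h_j+R_j=\big[(1-\eta)h_j^+-(h_j^--R_j)\big]+\eta h_j^+ ,$$

(4.1) applies to the bracket, and the last term is $O(\lambda d_j)$. This proves (4.4) for a suitable $C_j$.

Take $C'=2C_{k-1}$. Then $R_k\le g_k$, and $f_k-g_k+R_k$ has integral zero over $x\le0$. By (4.1), its integral there against $\varphi_k$ is nonpositive. Adding this to the inequalities (4.4) shows that the lower sum is at most $-\int\varphi_0R_0$. Multiplying all the functions by $6/|h(0)|$ completes the proof.

Define exponents by

$$b(1,p)=1+(p-1)/\gamma,\qquad b(m,p)=b(m-1,\,1+qp).$$

They are at least $1$. The successive values of $p-1$, starting from $p=1$, are the numbers $a_k$ of §3. Hence

$$b(n-1,1)=1/\beta .\tag{4.5}$$

LEMMA 4.3. *Let $m\ge1$, $p\ge1$ and $0<r\le1$. Put $\varepsilon=\lambda^{b(m,p)}$ and $O=\{z\in\mathbb R^m:z\ge0,\ z_m\ge\varepsilon\}$. There are a constant $\rho>0$ and a tame stack on $\mathbb R^m$, containing a sheet numbered $0$ with $f_0=g_0=0$, such that:*

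(i) *all functions are supported in $[-r,r]^m$, $U_i\subset\{z\ge-r\mathbf 1\}$, and $\{z\le0\}\subset L_i\subset\{z\le r\mathbf 1\}$;*

(ii) *$U_0=O$, and each $z\in L_0$ satisfies $z\le0$ or $z_1+\dots+z_m\le-r/8$;*

(iii) *the upper sum is at least $\lambda^p\int_{O\cap[-\rho,\rho]^m}\psi_0\,dz$;*

(iv) *the lower sum is nonpositive.*

*Proof.* For $m=1$, use Lemma 4.1 with $\rho=r/16$ and $\ell=\lambda^{(p-1)/\gamma}$. Multiply its functions by $3$ and place sheet $0$ on top.

Let $m\ge2$, and write $z=(z_1,u)$. Primes will denote the objects given by the lemma in $\mathbb R^{m-1}$ for $p'=1+qp$ and $r'=r/(8m)$. They involve the same $\varepsilon$, and $\lambda^{p'}=\lambda dv$ in the notation (4.3). Choose $\rho$ with $2\rho\le\rho'$ and $16m\rho<r'$. Let $K$ be the constant of Lemma 4.2, and put $K_1=K+2$. Define

$$Z_1(u)=\prod_{j\ge2}\zeta(z_j),\qquad Z=\zeta(z_1)Z_1,\qquad O_c=[c,\infty)\times O' ,$$

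so that $O=O_0$. Let $Y$ be $Z$ with the factor $\zeta(z_2)$ replaced by $\chi(z_2-r/2)$. Put

$$L_i^\sharp=\{z\le0\}\cup\big((-\infty,-r/4]\times L_i'\big),$$

and let $L^\flat$ be the largest of these sets. The new stack has five parts, listed from the bottom.

(I) The sheets of Lemma 4.1 in the variable $z_1$, with $\ell=v$. Their functions are multiplied by $3K_1Z_1$, and each upper layer is replaced by its product with $O'$. Their lower layer is that of the first sheet of (II).

(II) Two sheets, the first with $c=\delta$, $k_c=K$ and the second with $c=0$, $k_c=2$. With $x=z_1-c+\delta$, their functions are

$$f=\big(k_cd+MP_v(x)\big)Z,\qquad g=MN_v(x)Z+k_cd\,(\vartheta+K_1\lambda)Y .$$

Their layers are $O_c$ and $L^\flat\cup\{x\le0,\ z_2\le r,\ z_j\le0\text{ for }j\ge3\}$. The constant $M$ is so large that for small $\lambda$

$$(k_c+M\lambda)(\vartheta-K_1\lambda)\ge(1+\lambda)k_c(\vartheta+K_1\lambda).\tag{4.6}$$

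(III) One sheet with $f=(d/\lambda)(1+z_2)Z$, $g=(d/\lambda)Z$ and layers $O,L^\flat$. It is followed by sheet $0$, with the same layers.

(IV) The sheets $j<k$ of Lemma 4.2 in the variable $z_1$. Their functions are multiplied by $Z_1$, and their layers are $[-\ell_j,\infty)\times O'$ and $L^\flat$.

(V) For each sheet $i$ of the primed stack, a sheet with layers

$$\big([-\ell_{k-1},\infty)\times O'\big)\cup\big([-r,\infty)\times U_i'\big)\quad\text{and}\quad L_i^\sharp .$$

For $i\ne0$ its functions are $K\chi(z_1+r/2)f_i'(u)$ and $K\chi(z_1+r/2)g_i'(u)$. For $i=0$ they are the functions of sheet $k$ of Lemma 4.2, multiplied by $Z_1$.

The layers are nested as required, the stack is tame, and (i) and (ii) hold.

We next record how the layers meet the supports. On the supports in (I)–(IV) we have $|z_1|\le2\rho$, so $L^\flat$ reduces there to $\{z\le0\}$. On the supports of the sheet $i=0$ of (V) we have $|u|\le2\rho$. By the primed (ii) its lower layer reduces to $\{z\le0\}$, and its upper layer is $[-r,\infty)\times O'$. On the supports of the other sheets of (V), the layers reduce to $\{u\in U_i'\}$ and $\{u\in L_i'\}$. We may therefore apply Lemmas 4.1 and 4.2 for each fixed $u$, and the induction hypothesis for each fixed $z_1$.

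*Proof of* (iii). By induction, the sheets $i\neq0$ of (V) cancel the last term in the upper estimate of Lemma 4.2. Thus (IV) and (V) together contribute at least

$$-K\int_{O_\delta}\psi_0\,(d+z_1^\gamma)Z .$$

Consider a sheet of (II), with test function $\psi$. On $O_c$ we have $x\ge\lambda v$. If $x>v$, then $z_1\ge\delta$ and $x\le2z_1$. So (4.2) gives

$$M\big(P_v(x)-(1+\lambda)N_v(x)\big)\ge M\lambda d-z_1^\gamma1_{\{z_1\ge\delta\}} .$$

Since $\varepsilon\le\lambda$, a line parallel to the $z_2$-axis which meets $O_c$ lies in $O_c$ for $z_2\ge K_1\lambda$. By (4.6), the mass of $(k_c+M\lambda)dZ$ on this half-line is at least $1+\lambda$ times the mass of the term of $g$ containing $Y$. It also lies to the left of that term. Hence the sheet contributes at least

$$\int_{O_c\cap\{z_2<K_1\lambda\}}\psi\,k_cdZ-\int_{O_\delta}\psi\,z_1^\gamma Z .$$

The terms containing $z_1^\gamma$ have total coefficient $K+2$, and they are cancelled by (I), which lies below them. In the remaining terms we may replace each test function by that of the first sheet of (III), since the positive terms come from lower sheets and the negative term from higher ones. Including that sheet itself, the coefficient of $dZ$ at a point of $O$ is then

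$$\frac{z_2}\lambda-1+1_{\{z_2<K_1\lambda\}}\big(2+K1_{\{z_1\ge\delta\}}\big)-K1_{\{z_1\ge\delta\}}\ \ge\ 1 .$$

This proves (iii).

*Proof of* (iv). Part (I) contributes nothing positive, since its lower layer lies in $\{z_1\le0\}$. Parts (IV) and (V) contribute at most $-3d\int_\Sigma\varphi_0Z$, where $\Sigma=\{z\le0,\ z_1>-\delta\}$.

On a sheet of (II), consider first the part of the lower layer where $x\le0$. There $P_v\le N_v$. Along each line parallel to the $z_2$-axis, the part of $k_cdZ$ with $z_2\ge-K_1\lambda$ is cancelled by the term containing $Y$, by (4.1). What remains from the two sheets has total density at most $K_1dZ$ on $\{z\le0,\ z_2<-K_1\lambda\}$. This is cancelled by the higher sheet (III), on which $f-g=(z_2/\lambda)dZ$.

The part where $x>0$ occurs only for $c=0$, and it is $\Sigma$. There $M(P_v-N_v)=O(\lambda d)$, so $f-g\le3dZ$. This is cancelled by the contribution of (IV) and (V), and the lemma is proved.

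**5. Sharpness theorem.** We now place a sequence of stacks in mutually incomparable columns of the cube.

THEOREM 5.1. SHARPNESS THEOREM. *Let $n\ge3$ and $1\le\gamma\le2$, and let $\omega$ be a positive function with $\omega(\varepsilon)=o(\varepsilon^\beta)$ as $\varepsilon\to0$. There are $\alpha\in C^\infty(\mathbb R^n)$ and a nonnegative $w\in H^\gamma$, with $w\in C^\infty(\mathbb R^n)$ if $\gamma=2$, such that:*

(i) *$w$ vanishes only at $e_1$ and $-e_1$;*

(ii) *$w=1$ and $\alpha=x_2+\dots+x_n$ outside a preassigned neighborhood of these two points;*

(iii) *there are points $x_j^-,x_j^+\to0$ for which every minimizing function satisfies*

$$\frac{\Theta(x_j^+)-\Theta(x_j^-)}{\omega(|x_j^+-x_j^-|)}\to\infty .$$

*Proof.* Write $x=(y,z)$ with $y=x_1$ and $z\in\mathbb R^{n-1}$, and let $\sigma(z)$ be the sum of the coordinates of $z$. We may take the preassigned neighborhood to lie in $\{|y|>1/2\}$. For $j\ge j_0$, with $j_0$ large, put

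$$c_j=4^{-j}(1,-1,0,\dots,0),\qquad r_j=4^{-j}/(100n),$$

$$B_j(a)=\{(y,z):\ \big||y|-1\big|\le ar_j,\ |z-c_j|\le ar_j\}.$$

Let $B(a)$ be the compact set $\{\pm e_1\}\cup\bigcup_jB_j(a)$. Comparing the first two coordinates of $z$ shows that the sets $B_j(3n)$ are disjoint. It also shows that

$$X_j=\{(y,z):z\ge c_j-r_j\mathbf 1\}\cup\{(y,z):z\le c_j+r_j\mathbf 1\}$$

misses $\pm e_1$ and all $B_i(3n)$ with $i\ne j$. Choose $C^\infty$ functions $G_1,G_2$ with values in $[0,1]$, equal to $1$ outside the preassigned neighborhood, whose zero sets are exactly $B(2)$ and $B(2n)$.

For each $j$ take the stack of Lemma 4.3 with $m=n-1$, $p=1$, $r=r_j$ and a parameter $\lambda_j$ to be chosen. Divide $[-1,1]$ into consecutive intervals, one for each sheet, the interval of sheet $0$ being $[-1+r_j,1-r_j]$. Put $y_0=-1+r_j$. Inside the interval of each sheet $i\ne0$, choose a point $y_i$ and $C_c^\infty$ probability densities $\xi_i,\xi_i'$ supported to the left and to the right of $y_i$. These choices do not depend on $\lambda_j$. Define

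$$W_j(y,z)=\sum_{i\ne0}\big[\xi_i(y)f_i(z-c_j)+\xi_i'(y)g_i(z-c_j)\big].$$

Choose $\tau_j\in C^\infty$, supported in $B_j(2)$, which for $|z-c_j|\le r_j$ equals $1$ over the supports of the $\xi_i$ and $-1$ over those of the $\xi_i'$. Choose $\pi_j\in C^\infty$ with values in $[0,1]$, positive on $B_j(2n)$ and supported in $B_j(3n)$. Set

$$\alpha=G_1\sigma+\sum_j\kappa_j\tau_j,\qquad w=G_2+\sum_j(\nu_jW_j+\eta_j\pi_j).$$

The numbers $\kappa_j,\nu_j,\eta_j\in(0,1]$ are taken so small that the $j$th terms have $C^j$ norm at most $2^{-j}$. For $\nu_jW_j$ we use the $H^\gamma$ norm instead when $\gamma<2$. By tameness, $\kappa_j$ and $\nu_j$ can be fixed now, independently of $\lambda_j$. The stated smoothness, (i) and (ii) follow. It remains to choose $\lambda_j$, and then to decrease $\eta_j$.

Fix $j$ and drop it from $\lambda,\kappa,\nu,\eta,r$. Let $U$ and $L$ be the subsets of $D$ whose sections at height $y$ are given by $z-c_j\in U_i$ and $z-c_j\in L_i$, where $y$ lies in the interval of sheet $i$. They are upper and lower layers contained in $X_j$, so $w=G_2+\nu W_j+\eta\pi_j$ on them.

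Put $t=\kappa\nu\lambda/4$. Let $\psi$ be the indicator of a lower layer of $\mathbb R^n$, and $\varphi$ that of an upper layer. Put $\psi_i(z)=\psi(y_i,c_j+z)$, and define $\varphi_i$ in the same way. We have $\kappa+t\le(1+\lambda)(\kappa-t)$ and $\kappa-t\ge\kappa/2$. Thus Lemma 4.3 (iii) and (iv) give

$$\int_U\psi\,(\alpha-t)\,\nu W_j\ge2t\int_{O\cap[-\rho,\rho]^{n-1}}\psi_0\,dz,\qquad\int_L\varphi\,\alpha\,\nu W_j\le0 .\tag{5.1}$$

On $X_j\cap D\cap\{G_2>0\}$ we have $\alpha=G_1\sigma$, and by compactness $G_1$ is bounded below there by a positive number independent of $\lambda$. Note that $\sigma(c_j)=0$. At a point of this set with $|y|>1-r$ we have $|z-c_j|>2nr$. So by Lemma 4.3 (i), $\sigma>r$ if the point is in $U$, and $\sigma<0$ if it is in $L$. For $|y|\le1-r$, Lemma 4.3 (ii) gives $\sigma\ge|z-c_j|$ on $U$ and $\sigma\le0$ on $L$.

It follows that $\alpha G_2\le0$ on $L$. On $U$ we have $(\alpha-t)G_2\ge-t$, and for small $\lambda$ this function is negative only where $|y|\le1-r$ and $|z-c_j|\le\rho$. At those points $\psi(y,z)\le\psi_0(z-c_j)$. Combining this with (5.1), we obtain

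$$\int_U\psi\,(\alpha-t)\,d\mu\ge-C\eta,\qquad\int_L\varphi\,\alpha\,d\mu\le C\eta ,\tag{5.2}$$

where $C$ depends only on $n$ and $\max_D|\alpha|$.

By (4.5), the number $\varepsilon$ of Lemma 4.3 is $\lambda^{1/\beta}$. Put

$$x_j^-=(0,c_j)-\varepsilon\mathbf 1,\qquad x_j^+=(0,c_j)+2\varepsilon\mathbf 1 .$$

The cube $[x_j^+-\varepsilon\mathbf 1,x_j^+]$ lies in $U$, the cube $[x_j^-,x_j^-+\varepsilon\mathbf 1]$ lies in $L$, and each has $\mu$-measure $\varepsilon^n$. Choose $\lambda$ so small that, in addition to the earlier requirements, $\varepsilon\le r$ and

$$t/3=\kappa\nu\varepsilon^\beta/12\ \ge\ j\,\omega(3\varepsilon).$$

Then decrease $\eta$ so that $C\eta<t\varepsilon^n/3$.

If $\Theta(x_j^+)\le2t/3$, then $\Theta\le2t/3$ on the whole first cube, which contradicts (5.2) and Lemma 2.2. Hence $\Theta(x_j^+)>2t/3$, and in the same way $\Theta(x_j^-)<t/3$. Since $|x_j^+-x_j^-|=3\varepsilon$, the quotient in (iii) exceeds $j$. This completes the proof.

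For $n\ge3$, Theorems 3.1 and 5.1 determine the best modulus of continuity when $1\le\gamma<2$. For $H^2$, and for each class of smoother densities up to $C^\infty$, they determine the exponent but leave open whether the logarithm in Theorem 3.1 is needed. The examples are not real-analytic.

## REFERENCES

1. H. D. Brunk, G. M. Ewing and W. R. Utz, *Minimizing integrals in certain classes of monotone functions*, Pacific J. Math. **7** (1957), 833–847.
2. V. Caselles, A. Chambolle and M. Novaga, *Regularity for solutions of the total variation denoising problem*, Rev. Mat. Iberoam. **27** (2011), 233–252.
3. R. B. Darst and R. Huotari, *Monotone $L_1$-approximation on the unit $n$-cube*, Proc. Amer. Math. Soc. **95** (1985), 425–428.
4. G. Glaeser, *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier **13** (1963), 203–210.
5. P. Groeneboom and G. Jongbloed, *Generalized continuous isotonic regression*, Statist. Probab. Lett. **80** (2010), 248–253.
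6. J. Schmid, *Approximation, characterization, and continuity of multivariate monotonic regression functions*, arXiv:2009.02317 (2020).
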